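\documentclass[a4paper]{amsart}
\usepackage{mathtools}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\cP{\mathcal{P}}
\newcommand\T{^{\mathsf T}}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{co}
\DeclareMathOperator{\lin}{span}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{prop}{Proposition}

\title[Recovering Quantile Sets from the Upper Image]{Recovering Quantile Sets from the Upper Image of a Vector Linear Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The optimal value of the linear program for a univariate empirical quantile does not determine that quantile. We show that the vector linear program for multivariate quantile sets behaves differently. For $N$ data points in general position in $\R^d$ and levels $p<1/2$ with $Np\notin\Z$, its upper image always determines the cone quantile set if and only if $d\ge3$ and the order cone has dimension at most $d-2$. It then also determines all data points outside the quantile set. In particular, from dimension three on, a single zonoid region determines the Tukey depth region of the same level. We prove this for integral $Np$ as well.

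\smallskip\noindent
\textbf{\keywordsname:} multivariate quantiles, vector linear programming, zonoid regions, $k$-set polytopes
\end{abstract}
\maketitle

\noindent
Consider real data $X=\{x^1,\dots,x^N\}$ and a level $p\in(0,1)$, and put $s\coloneq Np$ and $k\coloneq\lceil s\rceil$. The empirical lower $p$-quantile of $X$ is its $k$-th smallest element. By \cite{KoeBas78}, it is an optimal $t$ in the dual pair
\begin{equation}\label{eq:lp}
\max_{t\in\R}\Bigl(t-\frac1s\sum_{i=1}^N(t-x^i)^+\Bigr)
=\min\Bigl\{\frac1s\sum_{i=1}^Nu_ix^i\Bigm|u\in[0,1]^N,\ \sum_{i=1}^Nu_i=s\Bigr\}.
\end{equation}
The optimal \emph{value} is a tail mean, from which the quantile cannot be recovered. For $s=3/2$, the sets $\{0,6,10,11\}$ and $\{1,4,10,11\}$ both have optimal value $2$, while their quantiles are $6$ and $4$.

Now let $X\subseteq\R^d$, and let $C\subseteq\R^d$ be a line-free polyhedral convex cone with positive dual cone $C^+$. Write $q(w)$ for the $k$-th smallest of the numbers $w\T x^1,\dots,w\T x^N$. The \emph{lower $C$-quantile} of Hamel and Kostner \cite{HamKos18} is
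\[
Q=Q^-_{X,C}(p)\coloneq\{z\in\R^d\mid w\T z\ge q(w)\text{ for all }w\in C^+\}.
\]
For $C=\{0\}$ this is a Tukey depth region \cite{Tuk75}. L\"ohne and Wei{\ss}ing \cite{LoeWei23} relate $Q$ to the vector linear program
\begin{equation}\label{eq:vlp}\tag{VLP}
\min\nolimits_C\ \frac1s\sum_{i=1}^Nu_ix^i\qquad\text{s.t.}\quad u\in[0,1]^N,\quad\sum_{i=1}^Nu_i=s.
\end{equation}
For $s\notin\Z$ and $\Int C\ne\emptyset$, they show that a solution to the geometric dual \cite{HeyLoe08}, which is a finite set of pairs $(w,t)$, describes $Q$ by the inequalities $w\T z\ge t$. The image $Z$ of the feasible set of \eqref{eq:vlp} is the \emph{zonoid region} of level $p$ \cite{KosMos97}. The role of the optimal value is played by the \emph{upper image}
\[
\cP\coloneq Z+C.
\]

The program in \cite{LoeWei23} is written in the variables $1-u_i$, and its objective arises from ours by the map $z\mapsto\sum_ix^i-sz$. If that form is used and $\sum_ix^i$ is unknown, our conclusions hold up to a translation. Cones with empty interior fit into this framework by the lifting used there for $C=\{0\}$. If the $m$ rows of a matrix $V$ generate $C^+$, one passes to the data $VX$ and the cone $\R^m_+$. The lifted upper image is $V\cP+\R^m_+$, and its preimage under $V$ is $\cP$.

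Objective space methods such as Benson's algorithm \cite{Ben98} compute $\cP$ and the image of the dual problem. Either polyhedron encodes the optimal values of \eqref{eq:lp} for the scalarized data $w\T X$, $w\in C^+$, and nothing else. The numbers $t$ needed for $Q$ are not among its coordinates. We therefore ask: \emph{does the upper image determine the quantile set?} In spite of the univariate example, the answer is often positive, and we find exactly the cones for which it is. For these cones one upper image reveals every data point outside $Q$, even if $N$ and $p$ are unknown. For $p$ slightly below $1/2$ it reveals the whole sample.

From now on let $p<1/2$. (At $p=1/2$, reflecting the data in their mean preserves $Z$.) Unless stated otherwise, data are in \emph{general position}. By this we mean that $N>d$, that no $d+1$ points lie in a hyperplane and, if $\dim C<d$, that no two points differ by an element of $\lin C$. An independent sample of size $N>d$ from a density has this property almost surely.

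Put $\Omega\coloneq\Int C^+$. The set of \emph{outer points} is
\[
O\coloneq\{x\in X\mid w\T x\le q(w)\text{ for some }w\in\Omega\setminus\{0\}\}.
\]
It contains $X\setminus Q$, and for $C=\{0\}$ it equals $X\setminus\Int Q$. For $w\in\Omega\setminus\{0\}$, and by continuity for all $w\in C^+$, the number $q(w)$ is the $k$-th smallest value of $w\T x$ on $O$. Hence \emph{$k$ and $O$ determine $Q$}.

If $\dim C<d$, some $l\in C^\perp$ takes distinct values on $X$. Adding a small element of $\Omega$ to $\pm l$ gives weights $w^+,w^-\in\Omega$ which order the data strictly and in opposite ways. Every point has rank at least $(N+1)/2\ge k$ in one of these two orders. It also has rank at most $\lceil N/2\rceil$ in one of them, so $O=X$ when $k=\lceil N/2\rceil$.

We next recall the faces of $Z$, compare \cite{AndWel03,MosLanBaz09}. Let $Z(w)$ be the face on which $w\T z$ is minimal. The bounded faces of $\cP$ are exactly the sets $Z(w)$ with $w\in\Omega$. For $w\neq0$ put
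\[
I\coloneq\{x\in X\mid w\T x<q(w)\},\quad T\coloneq\{x\in X\mid w\T x=q(w)\},\quad r\coloneq s-\#I.
\]
The feasible $u$ mapped to $Z(w)$ are those which equal $1$ on $I$ and $0$ outside $I\cup T$. Since $T$ is affinely independent, $Z(w)$ is an affine copy of
\[
\Bigl\{u\in[0,1]^T\Bigm|\sum_{x\in T}u_x=r\Bigr\},\qquad 0<r\le\#T.
\]
If $r=\#T$, which requires $s\in\Z$, the face is a vertex. Otherwise it has dimension $\#T-1$, and $I$ and $T$ depend only on the face $F=Z(w)$. We then write $I(F)$ and $T(F)$.

Suppose that $s\notin\Z$, and let $\theta\coloneq s-k+1\in(0,1)$. For a vertex $v$ of $\cP$, the set $T(v)$ consists of one point $x(v)$, and
\begin{equation}\label{eq:vertex}
sv=\sum_{x\in I(v)}x+\theta x(v),\qquad \#I(v)=k-1.
\end{equation}
We call a bounded edge $e=[v,\bar v]$ \emph{light} if $r=\theta$ and \emph{heavy} if $r=1+\theta$. Along a light edge the entry $\theta$ of $u$ changes places with an entry $0$, and along a heavy edge with an entry $1$. Therefore
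\begin{equation}\label{eq:step}
x(\bar v)-x(v)=\mu(e)(\bar v-v),\qquad
\mu(e)\coloneq\begin{cases}s/\theta&\text{if $e$ is light,}\\-s/(1-\theta)&\text{if $e$ is heavy.}\end{cases}
\end{equation}
For $d\ge3$, a bounded $2$-face $F$ has $r\in\{\theta,1+\theta,2+\theta\}$. Accordingly it is a triangle with light edges, a hexagon whose edges are alternately light and heavy, or a triangle with heavy edges. The vertices of the hexagon correspond to the permutations of $(1,\theta,0)$, and the position of $\theta$ cycles twice through $T(F)$. So in all three cases, \emph{any three consecutive edges of $F$ move $x(v)$ once around the triangle $T(F)$}.

\begin{lem}\label{lem:outer}
Let $d\ge2$, $\dim C<d$ and $s\notin\Z$. Then $O$ is the set of all $x(v)$ with $v$ a vertex of $\cP$, and $\#O>2s$. Moreover, $\cP$ has a light edge, and it has a heavy edge if $k\ge2$.
\end{lem}

\begin{proof}
Each $x(v)$ is outer. Conversely, let $x\in O$. The continuous function $w\mapsto w\T x-q(w)$ on the connected set $\Omega\setminus\{0\}$ is non-positive somewhere, and it is non-negative at $w^+$ or $w^-$. Hence it vanishes at some $w$, and then $x=x(v)$ for a vertex $v$ of $Z(w)$.

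The first $k$ and the last $k$ points in the order given by $w^+$ are outer, so $\#O\ge\min\{N,2k\}>2s$.

The vertices $Z(w^+)$ and $Z(w^-)$ are joined by a path of bounded edges of $\cP$. They have different sets $I\cup T$, and for $k\ge2$ they have different sets $I$. The former set changes only along light edges, and the latter only along heavy ones.
\end{proof}

Call two bounded edges of $\cP$ \emph{linked} if they are joined by a sequence of edges in which consecutive members lie in a common bounded $2$-face. We use the standard fact that any two $j$-faces of a polytope of dimension greater than $j$ are joined by a sequence of $j$-faces in which consecutive members lie in a common $(j+1)$-face. In particular, the edges of one bounded face are linked.

\begin{lem}\label{lem:link}
If $\dim C\le d-2$, then any two bounded edges of $\cP$ are linked.
\end{lem}

\begin{proof}
Choose a two-dimensional subspace $L\subseteq C^\perp$, and let $\pi$ be the orthogonal projection onto $L$. Note that $\Omega+L=\Omega$. For $w\in\Omega$ let $E(w)$ be the set of all edges of the bounded faces $Z(w+l)$, $l\in L$.

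The polyhedral convex function $\psi(\eta)\coloneq\min\{w\T z\mid z\in Z,\ \pi z=\eta\}$ induces a subdivision of the polygon $\pi Z$. Its cells $\Delta$ are the sets of minimizers of $\psi(\eta)+l\T\eta$, $l\in L$, and the corresponding face $Z(w+l)$ is
\[
\hat\Delta\coloneq\{z\in Z\mid\pi z\in\Delta,\ w\T z=\psi(\pi z)\}.
\]
The map $\Delta\mapsto\hat\Delta$ preserves inclusion and does not decrease dimension. Every cell lies in a $2$-cell, and the $2$-cells are connected through common $1$-cells. Thus $E(w)$ is non-empty and lies in one class of linked edges.

An edge $e$ belongs to $E(w)$ if and only if $w\in\{\bar w\mid e\subseteq Z(\bar w)\}+L$. This set is a polyhedral cone, hence closed. So $E(\tilde w)\subseteq E(w)$ for all $\tilde w$ near $w$, and the class containing $E(w)$ is locally constant. As $\Omega$ is convex, the class is constant. Finally, every bounded edge lies in some $E(w)$.
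\end{proof}

We can now answer the question. Primes refer to a second data set $X'\subseteq\R^d$ of size $N'$ with level $p'$ and the same cone $C$.

\begin{thm}\label{thm:cone}
Let $C\subseteq\R^d$ be a line-free polyhedral convex cone.
\begin{enumerate}
\item[(a)] Let $d\ge3$ and $\dim C\le d-2$. Let $X,X'$ be in general position, and let $p,p'\in(0,1/2)$ with $Np,N'p'\notin\Z$. Then $\cP=\cP'$ implies $k=k'$, $O=O'$ and $Q=Q'$.
\item[(b)] In all other cases there are $X,X'$ in general position, with $N=N'$, $p=p'<1/2$ and $Np\notin\Z$, such that $\cP=\cP'$ and $Q\ne Q'$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) For a bounded edge $e$ put $\lambda(e)\coloneq\mu'(e)/\mu(e)$. Let $e_1,e_2,e_3$ be consecutive edges of a bounded $2$-face, and let $g_1,g_2,g_3$ be the steps of $x(v)$ along them. These vectors span a plane and sum to zero. By \eqref{eq:step}, the steps of $x'(v)$ are $\lambda(e_i)g_i$, and they sum to zero too. Hence $\lambda(e_1)=\lambda(e_2)=\lambda(e_3)$.

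By Lemma~\ref{lem:link}, $\lambda$ is constant. Since the graph of $\cP$ is connected, there is $y\in\R^d$ with
\begin{equation}\label{eq:homothety}
x'(v)=\lambda x(v)+y\qquad\text{for all vertices $v$ of $\cP$.}
\end{equation}
Lemma~\ref{lem:outer} gives $O'=\lambda O+y$. Fix a vertex $v$ and $w\in\Omega$ with $Z(w)=\{v\}$. In direction $w$, exactly $k-1$ points of $O$ lie below $x(v)$, and no other point is tied with it. The same holds for $O'$, $x'(v)$ and $k'-1$.

Assume that $\lambda<0$. Then \eqref{eq:homothety} reverses the order, so $\#O=k+k'-1$. Also, every edge has different types for $X$ and $X'$. Evaluating $\lambda$ on an edge that is light for $X$ and on one that is light for $X'$ gives
\[
\frac{\theta}{1-\theta'}=\frac{1-\theta}{\theta'},\qquad\text{that is,}\qquad\theta+\theta'=1.
\]
Thus $\#O=\#O'=s+s'$, which contradicts $\#O>2s$ and $\#O'>2s'$.

So $\lambda>0$. Then the types agree and \eqref{eq:homothety} preserves the order, whence $k=k'$ and $I'(v)=\lambda I(v)+y$. If $k=1$, then $x(v)=v=x'(v)$ for all vertices. If $k\ge2$, both types occur, and $\theta/\theta'=(1-\theta)/(1-\theta')$. This gives $\theta=\theta'$, $s=s'$ and $\lambda=1$. Now \eqref{eq:vertex} yields $v=v+y$, so $y=0$. In either case $O=O'$, and therefore $Q=Q'$.

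(b) There are three cases.

\emph{Case $\dim C=d$.} Take $N\ge4$ points in general position with $x^{i+1}-x^i\in\Int C$, and let $s=3/2$. Then $\cP=\frac13(2x^1+x^2)+C$ and $Q=x^2+C$. To obtain $X'$, replace $x^1$ and $x^2$ by $x^1-\delta$ and $x^2+2\delta$ for a small vector $\delta\ne0$.

\emph{Case $\dim C=d-1$.} Let $l$ be a unit normal of $\lin C$, and let $S$ be the set of unit vectors in $C^+$. Choose $a^1,\dots,a^d$ in the open set $\ri C+\R l$, and put $A\coloneq\{0,a^1,\dots,a^d\}$. We have $w\T a^j>0$ whenever $w\in S$ and $w\T l=0$. By compactness there is $\varepsilon\in(0,1)$ such that the first of the following conditions holds for all $w\in S$. The second holds if $h$ is a large multiple of $l$:
\[
|w\T l|\le\varepsilon\implies\min_jw\T a^j>\varepsilon,\qquad
|w\T l|\ge\varepsilon\implies|w\T h|>\varepsilon+\max_j\|a^j\|.
\]
Let $\|\delta\|<\varepsilon$ and $l\T\delta\ne0$. All these conditions are open in $(a^1,\dots,a^d,h,\delta)$. After a perturbation, both sets
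\[
X^\pm\coloneq A\cup\{h\pm\delta,\,-h\pm\delta\}
\]
are therefore in general position.

Let $s=3/2$ and $w\in S$. The minimum of $w\T z$ over the upper image for $X^\pm$ is $\frac13(2m_1+m_2)$, where $m_1\le m_2$ are the two smallest scalarized data. Put $\alpha\coloneq|w\T h|$ and $\beta\coloneq\pm w\T\delta$. If $|w\T l|\ge\varepsilon$, then $m_1=\beta-\alpha$ and $m_2=\min w\T A$. Otherwise $m_1,m_2$ are the two smallest of the three numbers $\beta-\alpha$, $0$, $\beta+\alpha$. Then $2m_1+m_2$ equals their sum $2\beta$ minus their range, and the range is an even function of $\beta$. In both cases $2m_1+m_2-2\beta$ is the same for $X^+$ and $X^-$. Hence $X\coloneq X^+-\frac23\delta$ and $X'\coloneq X^-+\frac23\delta$ have the same upper image. On the other hand, $q'(l)-q(l)=\frac43l\T\delta\ne0$.

To conclude that $Q\ne Q'$, we show that $\min_{z\in Q}l\T z=q(l)$; the same argument applies to $X'$. Let $c\in\ri C$ and $R\coloneq\max_{x\in X}\|x\|$. Write $w\in C^+$ as $tl+\bar w$ with $\bar w\in C^+\cap\lin C$. There is $M>0$, independent of $w$, with $M\bar w\T c\ge R\|\bar w\|$. Since $q(-l)\le-q(l)$,
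\[
q(w)\le q(tl)+R\|\bar w\|\le tq(l)+M\bar w\T c=w\T\bigl(q(l)l+Mc\bigr).
\]
Thus $q(l)l+Mc\in Q$, as required.

\emph{Case $d=2$, $C=\{0\}$.} Let $X$ be the vertex set of a regular hexagon $H$ centered at $0$, and let $U$ be the rotation by $30^\circ$. The sums of neighboring vertices are the vertices of $\sqrt3\,UH$. For $s=1+\theta$ we thus have $sZ=(1-\theta)H+\sqrt3\,\theta\,UH$. If $1-\theta=\sqrt3\,\theta$, then $UZ=Z$. The set $Q$ is the regular hexagon bounded by the short diagonals of $H$, so $UQ\ne Q$. Take $X'=UX$.
\end{proof}

The proof of (a) yields a reconstruction procedure. It is simplest when $s>1$ is known and $\theta\ne1/2$. Both edge types occur, so by Lemma~\ref{lem:link} some bounded $2$-face is a hexagon. Opposite edges of it have lengths in the ratio $\theta:(1-\theta)$, which identifies the light ones. The types then spread through the $2$-faces to all bounded edges. Summing \eqref{eq:step} along a spanning tree gives the points $x(v)$ up to a common translation, which is fixed by \eqref{eq:vertex}.

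Part of this survives for cones of any dimension in $\R^d$, $d\ge3$. Suppose that $\cP=\cP'$ has a bounded hexagonal face and that all its bounded edges are linked. If $s=s'$ and $2s\notin\Z$, the argument above gives \eqref{eq:homothety} with $\lambda=1$. Hence $Q'=Q+y$, so the quantile set is determined up to a translation.

For Tukey depth regions the non-integrality assumption can be removed. If $s=k$, then $kZ$ is the \emph{$k$-set polytope} of $X$ \cite{EdeValWel97}. It has no hexagonal faces, and its vertices have no distinguished data point, so a different argument is needed.

\begin{thm}\label{thm:tukey}
Let $d\ge3$ and $C=\{0\}$. Let $X,X'$ be in general position, and let $p,p'\in(0,1/2)$ be arbitrary. If the zonoid regions $Z$ and $Z'$ coincide, then so do the Tukey depth regions $Q$ and $Q'$. Moreover, $k=k'$ and $O=O'$, except possibly when $d=3$, both $Np$ and $N'p'$ are integers and $Q=Q'=\emptyset$.
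\end{thm}

\begin{proof}
For $s\le1$ we have $k=1$ and $Z=\conv X$ regardless of $s$, so we may assume that $s,s'\ge1$. If $s\notin\Z$, then $Z$ has a hexagonal $2$-face by Lemmas~\ref{lem:outer} and~\ref{lem:link}. If $s\in\Z$, all $2$-faces are triangles. In view of Theorem~\ref{thm:cone}, only the case $s=k$, $s'=k'$ remains. Here $N\ge2k+1$ and $N'\ge2k'+1$.

An edge $e$ now has $\#I(e)=k-1$ and is a translate of $\frac1k\conv T(e)$. A $2$-face $F$ has $r=1$ or $r=2$. We put $\sigma(F)\coloneq1$ in the first case and $\sigma(F)\coloneq-1$ in the second. Then $F$ is a translate of $\frac{\sigma(F)}k\conv T(F)$.

The set $O$ is the union of the pairs $T(e)$. Indeed, these pairs consist of outer points. Conversely, an outer point $x$ has $u_x=1$ at some vertex and $u_x=0$ at one of $Z(w^\pm)$. So $x\in T(e)$ for an edge $e$ on a path between these vertices. Furthermore $\#O>2k$: if $Z(w)$ is an edge, the $k+1$ lowest and the $k$ highest points in direction $w$ are outer.

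\emph{Step 1: if $\sigma\sigma'$ is constant, then $k=k'$ and $O=O'$.} Put $\lambda\coloneq\sigma\sigma'k'/k$. For each $2$-face $F$ there is a vector $y_F$ with $T'(F)=\lambda T(F)+y_F$. If $e$ is an edge of $F$, then $T(e)$ is the pair in $T(F)$ parallel to $e$, so $T'(e)=\lambda T(e)+y_F$. Hence $2$-faces with a common edge have the same $y_F$. It follows that $y_F=y$ is constant and $O'=\lambda O+y$.

Choose $w$ such that $Z(w)$ is an edge $e$. If $\lambda<0$, counting the points below, on and above the level of $T(e)$ gives $\#O=(k-1)+2+(k'-1)=k+k'$. This contradicts $\#O>2k$ and $\#O'>2k'$. So $\lambda>0$ and $I'(e)=\lambda I(e)+y$. Thus $k=k'$ and $\lambda=1$. Then $e=e+y$, so $y=0$.

\emph{Step 2: the case $d\ge4$.} A $3$-face has $\#T=4$. For $r\in\{1,3\}$ it is a tetrahedron whose triangles all have the same sign. For $r=2$ it is an octahedron in which adjacent triangles have opposite signs. So $\sigma\sigma'$ is constant on the triangles of each $3$-face, and hence on all triangles. Step~1 applies.

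Now let $d=3$. If $Q$ and $Q'$ are both empty, there is nothing to prove. By symmetry we may assume that there is a point $z\in Q$.

\emph{Step 3: no facet has $\sigma=1$ and $\sigma'=-1$.} Fix an edge direction of $Z$, and let $\gamma$ be the circle of unit vectors orthogonal to it. Each edge $e$ of this direction gives a closed arc $\{w\in\gamma\mid e\subseteq Z(w)\}$, whose ends are the inner normals of the two facets containing $e$. These arcs are pairwise disjoint, because a triangle has no parallel edges. We call the open arcs between them \emph{gaps}. Each gap joins two facets, and each facet is an end of three gaps, one for each of its edges. The gaps depend only on $Z$.

No four data points are coplanar, so all edges of the fixed direction have the same pair $T(e)=\{a,b\}$. For $w\in\gamma$ let $j(w)$ be the number of data points with $w\T x<w\T a$. The plane through $a$ with normal $w$ contains a third data point for only finitely many $w\in\gamma$. At each such $w$ exactly one point crosses the plane. Any other $w$ lies in one of the closed arcs if and only if $j(w)=k-1$.

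Consequently, apart from the finitely many exceptional directions, a gap has $j\ge k$ throughout or $j\le k-2$ throughout. In the first case both end facets have $\#I=k-1$, that is, $\sigma=1$. In the second case both have $\sigma=-1$. A gap of the second kind is shorter than $\pi$. Indeed, $j\le k-2$ on its closure, so two antipodal vectors in the closure would give $N\le2(k-2)+3$. All of this holds for $X'$ too.

Suppose that the set $\mathcal F$ of facets with $\sigma=1$ and $\sigma'=-1$ is non-empty. A gap with one end in $\mathcal F$ has both ends in $\mathcal F$. It is of the second kind for $X'$, hence shorter than $\pi$. For a facet $F$ with inner unit normal $w_F$ put $f_F(x)\coloneq w_F\T x-q(w_F)$. Then $f_F(z)\ge0$. Choose $F\in\mathcal F$ with $f_F(z)$ minimal.

Let $T(F)=\{a^1,a^2,a^3\}$, and let $F_i\in\mathcal F$ be the other end of the gap at $F$ which belongs to the pair $T(F)\setminus\{a^i\}$. The function $f_{F_i}$ vanishes on this pair. Since $\sigma(F)=1$, the point $a^i$ passes below the rotating plane as $w$ enters the gap, and it stays below for half a turn. Hence $f_{F_i}(a^i)<0$. With $\alpha_i\coloneq-1/f_{F_i}(a^i)>0$, the affine function $1+\sum_i\alpha_if_{F_i}$ vanishes on $T(F)$. Therefore
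\[
1+\sum_{i=1}^3\alpha_if_{F_i}=\alpha f_F\qquad\text{for some }\alpha\in\R.
\]
Comparing gradients gives $|\alpha|\le\sum_i\alpha_i$. Evaluating at $z$ now yields the contradiction
\[
1+\sum_i\alpha_if_F(z)\le\alpha f_F(z)\le\sum_i\alpha_if_F(z).
\]

\emph{Step 4: $\sigma\sigma'$ is constant.} Call a facet \emph{flipped} if $\sigma\ne\sigma'$. By Step~3, a flipped facet has $\sigma=-1$ and $\sigma'=1$. Suppose that there are both flipped and unflipped facets. The edges separating the two kinds form a non-empty simple planar graph in which all degrees are even. By Euler's formula, it has a vertex $v$ of degree $2$ or $4$.

The vertex $v$ is the mean of $k$ points of $X$. Each edge $e$ of $Z$ at $v$ replaces one of these points, $a(e)$, by another data point, $b(e)$. Its edge vector is $(b(e)-a(e))/k=(b'(e)-a'(e))/k'$. We may thus define
\[
\tau(e)\coloneq\frac{a(e)}k-\frac{a'(e)}{k'}=\frac{b(e)}k-\frac{b'(e)}{k'}.
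\]
The two edges at $v$ of a facet have the same $a$ if $\sigma=1$, and the same $b$ if $\sigma=-1$. So, as we go around $v$, the vector $\tau$ is unchanged across an unflipped facet, while $b$ and $a'$ are unchanged across a flipped one.

Let $e_1,e_2,\dots$ be the separating edges at $v$ in cyclic order, with flipped facets between $e_1$ and $e_2$. Write $a_i=a(e_i)$, and similarly for the other quantities. We have $b_1=b_2$ and $a'_1=a'_2$. Since $e_1\ne e_2$, this implies
\begin{equation}\label{eq:distinct}
a_1\ne a_2\qquad\text{and}\qquad b'_1\ne b'_2.
\end{equation}
If the degree is $2$, then $\tau_1=\tau_2$, which gives $a_1=a_2$, contrary to \eqref{eq:distinct}.

If the degree is $4$, then $b_3=b_4$, $a'_3=a'_4$, $\tau_2=\tau_3$ and $\tau_4=\tau_1$. From $\tau_1-\tau_2+\tau_3-\tau_4=0$ we obtain
\[
a_1+a_3=a_2+a_4\qquad\text{and}\qquad b'_1+b'_3=b'_2+b'_4.
\]
Any four points of $X$, or of $X'$, are affinely independent. So in each equation the two sides consist of the same points, and \eqref{eq:distinct} forces $a_2=a_3$ and $b'_2=b'_3$. With $\tau_2=\tau_3$ we get $b_2=b_3$. Hence $e_2=e_3$, a contradiction. So $\sigma\sigma'$ is constant, and Step~1 completes the proof.
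\end{proof}

In the plane, the analogue of Theorem~\ref{thm:tukey} fails on an open set of data. Take a nearly regular hexagon and $s=2$, and move its vertices alternately by $\delta$ and $-\delta$ for a small $\delta\neq0$. This preserves the edge midpoints, which are the vertices of $Z$. It changes $Q$, which is the intersection of the two triangles formed by alternate vertices. At most other levels, planar counterexamples are exceptional.

\begin{prop}
Let $d=2$ and $C=\{0\}$, and fix $N\ge3$ and $p<1/2$ with $2Np\notin\Z$. There is a Lebesgue null set in $(\R^2)^N$ such that any two data sets outside it with the same zonoid region of level $p$ have the same outer points and the same Tukey depth region.
\end{prop}

\begin{proof}
We may assume that $k\ge2$. By the proof of Theorem~\ref{thm:cone}(a), it suffices to show that $\lambda(e)=1$ for all edges $e$ of the polygon $Z$. With $\rho\coloneq\theta/(1-\theta)\ne1$, we have $\lambda(e)\in\Lambda\coloneq\{1,-\rho,-1/\rho\}$. We exclude data not in general position. We also exclude data satisfying a non-trivial linear relation whose coefficients are sums of at most $2N$ elements of $\pm\Lambda$. Together these form a null set.

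Let $G$ be the multigraph on $O$ with one arc from $x(v)$ to $x(\bar v)$ for each counterclockwise edge $e=[v,\bar v]$ of $Z$, and let $\partial e\in\R^X$ be the incidence vector of this arc. Define $G'$ and $\partial'$ likewise. A cycle of $G$ gives a relation $\sum\pm\lambda(e)^{-1}(x'(\bar v)-x'(v))=0$. This relation must be trivial, so $\sum\pm\lambda(e)^{-1}\partial'e=0$. Thus every cycle of $G$ contains a cycle of $G'$, and by symmetry the two graphs have the same cycles. A linear dependence among the incidence vectors of a cycle has coefficients of equal modulus. The elements of $\Lambda$ have distinct moduli, so $\lambda$ is constant on each cycle, and hence on each block of $G$.

Along $e$, the vector $u$ changes by $s\mu(e)^{-1}\partial e$. These changes sum to zero around $Z$, so they define a circulation on $G$, which restricts to a circulation on every block. It follows that the edge vectors of $Z$ belonging to any one block sum to zero.

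Suppose that $\lambda\ne1$ on a block $B$. As $-\rho\ne-1/\rho$, all edges in $B$ have the same type for $X$. So $B\ne G$ by Lemma~\ref{lem:outer}. The boundary of $Z$ defines an Euler tour of $G$, and the arcs of $B$, in the order of this tour, form a closed walk. By \eqref{eq:step}, its steps are a fixed multiple of edge vectors of $Z$ in cyclic order. The walk therefore traces a convex polygon, possibly a $2$-gon, and visits each node once.

Take a non-empty stretch of the tour between two consecutive arcs of $B$. It covers the whole part of $G$ attached to $B$ at one node. This part is a union of blocks, so its edge vectors sum to zero. But their directions lie strictly between those of two consecutive edges in $B$, which differ by at most $\pi$. This is impossible.
\end{proof}

General position cannot be dropped from Theorem~\ref{thm:cone}(a) or Theorem~\ref{thm:tukey}, even for the vertex sets of full-dimensional polytopes. With the unit vectors $e^i\in\R^4$, consider the two $24$-cells
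\[
X=\{\pm e^i\pm e^j\mid i<j\},\qquad
X'=\sqrt2\,\bigl\{\pm e^i,\ \tfrac12(\pm1,\pm1,\pm1,\pm1)\bigr\},
\]
and let $s=1+\sqrt2$, so that $k=3$. Both sets are invariant under the reflection group $F_4$, which has the fundamental chamber $w_2\ge w_3\ge w_4\ge0$, $w_1\ge w_2+w_3+w_4$. On this chamber, the three highest points of $X$ are $e^1+e^2$, $e^1+e^3$, $e^1+e^4$. Those of $X'/\sqrt2$ are $e^1$, $\frac12(1,1,1,1)$, $\frac12(1,1,1,-1)$. With the weights $1,1,\sqrt2-1$, the three highest points of $X$ and of $X'$ have the same sum $(\sqrt2+1,1,1,\sqrt2-1)$. Hence $Z=Z'$. On the chamber, all points of the orbit of $e^1$ have value at most $w_1\le w_1+w_4$, so $e^1\in Q$. The third largest first coordinate in $X'$ is $1/\sqrt2$, so $e^1\notin Q'$.

The closest earlier uniqueness results use whole families of regions. Koshevoy and Mosler \cite{KosMos97} show that the zonoid regions of all levels determine a distribution with finite mean. Struyf and Rousseeuw \cite{StrRou99} show that the Tukey depth regions of all levels determine a data set. Molchanov and Turin \cite{MolTur21} prove a uniqueness result for families of bodies generated by sublinear expectations, and identify zonoid regions with the metronoids of Huang and Slomka. A single metronoid does not determine a general weighted discrete measure, see \cite[Proposition~2.12]{HuaSlo19}. In the language of risk measures, Theorem~\ref{thm:tukey} concerns equally likely scenarios in general position for at least three assets. It implies that the expected shortfalls of all portfolios at one level determine all values at risk at that level, apart from the exceptional case in its statement.

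Two devices in the proof of Theorem~\ref{thm:tukey} are borrowed. Rotating a hyperplane about $d-1$ data points is standard in the study of $k$-sets and depth regions, see \cite{AndWel03,FojLakMozNag22}. Playing a local count of sign changes against Euler's formula is the method of Cauchy's rigidity theorem \cite{AigZie18}. We do not know whether the exception in Theorem~\ref{thm:tukey} really occurs. Integral $Np$ for cones $C\ne\{0\}$, and half-integral $Np$ for generic planar data, are not treated here.

\end{document}
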